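\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\srv}{\operatorname{srv}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hit}[1]{\langle #1\rangle}
\newcommand{\pmin}{p_{\min}}
\newcommand{\Ls}{L_{\mathrm{sm}}}
\newcommand{\Tb}{T_{\mathrm{bl}}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bg}{\boldsymbol g}

\title{The Price of Layering in Strongly Convex Federated Learning with Pinching Antennas: Separation, Array Gain, and Co-Design}
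\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) over a pinching-antenna system (PASS), client participation is usually designed jointly with antenna placement. This paper determines how much such co-design can gain. We compare the best of all synchronous schemes with a layered scheme, in which the learner never sees the channel and the scheduler never sees the learning problem. The criterion is worst-case, dimension-free training time for smooth strongly convex losses on $N$ clients, none of which holds more than half of the weight. We assume full local gradients, messages of polynomial length, time-invariant latencies, and free downlink and reconfiguration. Up to factors polylogarithmic in the smallest client weight, we prove the following. First, with any number of movable pinching antennas (PAs) on segments of one line, each client being decoded at its best PA, co-design gains nothing: one channel-blind learner is optimal for every geometry and cohort size. Second, if reconfiguration speeds up each link by at most a factor $\Gamma$, co-design gains at most $\min\{\sqrt\Gamma,N^{1/4}\}$. Third, coherently combined PAs attain this bound against every channel-blind learner, in a far-field geometry with equal weights, uncapped cohorts and condition number at least $N$. The gain comes from grating lobes, which act as random hash functions on the clients.
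\end{abstract}

\section{Introduction}
A round of synchronous federated learning (FL) ends when the slowest selected client has uploaded. When the data are non-IID, slow clients cannot simply be left out. Pinching-antenna systems (PASS) offer a physical remedy, since a pinching antenna (PA) can be activated at the point of a waveguide where it is most needed \cite{DSP}.

The usual response is to design learning and communication together. Lin and Ding \cite{LD} minimize the expected straggler time multiplied by a convergence bound, over both the PA position and an i.i.d.\ sampling distribution. Such a design ties the learning algorithm to the radio geometry. It does not reveal what the tie is worth, because it optimizes an upper bound for one algorithm. We ask how much time is lost if the two layers are designed separately and each is designed well. We call this loss the \emph{price of layering}.

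\paragraph{PASS and PASS-enabled FL}
Multi-PA uplinks can be built from waveguide segments, which are selected, combined coherently or received separately \cite{SWAN}. Latency and participation gains of PASS in FL are analyzed in \cite{LCD}. Later work optimizes placement together with scheduling \cite{ATW}, quantization \cite{WangQ} or over-the-air aggregation \cite{AirPASS}. These studies fix the learning rule, so they do not bound the gain of co-design over the best layered system.

\paragraph{Stragglers and cost-aware sampling}
Luo et al.\ \cite{Luo} optimized sampling probabilities for wall-clock time, and TiFL \cite{TiFL} groups clients by speed. Mohri et al.\ \cite{Mohri} give upper and lower bounds for Lipschitz finite sums with additive query costs. Tyurin and Richt\'arik \cite{TR} determine optimal times for workers with fixed computation speeds. In a PASS, the cost of a round depends on which clients can share an antenna configuration, and is not determined by one number per client.

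\paragraph{Complexity of distributed optimization}
Lower bounds based on Nesterov's chain \cite{Nes} were proved for span-restricted distributed methods in \cite{AS} and for finite-sum oracles in \cite{WS}. Our converse uses this chain and hides its coordinates by pointer chasing \cite{NW}. Our learner combines Katyusha momentum \cite{Kat} with nested variance reduction \cite{ZXG}; trade-offs between full-batch and single-sample queries are studied in \cite{JKSW}. Asking one solution to suit a whole family of costs follows \cite{GE}. Hashing by random dilation comes from sparse Fourier algorithms \cite{HIKP}, and multi-armed beams were used as hash functions for beam alignment in \cite{Agile}.

The contributions are as follows. All hold in the model of Section~\ref{sec:model}: smooth strongly convex losses, no dominant client, full local gradients, fixed latencies, and free downlink and reconfiguration. ``Polylogarithmic'' refers to the smallest client weight, and hence to $N$ for equal weights.
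\begin{itemize}
\item \emph{Separation.} One channel-blind learner is within a polylogarithmic factor of every co-designed scheme, for any number of separately received movable PAs on one line (Theorem~\ref{thm:sep}). The factor does not depend on the geometry, the cohort size or the accuracy.
\item \emph{A square-root law.} If reconfiguration speeds up each link by at most $\Gamma$, the price of layering is at most $\min\{\sqrt\Gamma,N^{1/4}\}$ up to polylogarithmic factors. Coherent PAs in a far-field geometry attain this, for equal weights, uncapped cohorts and condition number at least $N$ (Theorem~\ref{thm:law}).
\item \emph{The static problem.} For a fixed PA, an explicit function of the latencies gives the optimal training time up to polylogarithmic factors (Corollary~\ref{cor:fixed}). On some networks, every scheme that draws $K$ clients i.i.d.\ from a fixed distribution is slower than the blind learner by a factor of order $K/\sqrt{\ln K}$ (Corollary~\ref{cor:iid}).
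\end{itemize}

\paragraph{Organization}
Section~\ref{sec:model} defines the price of layering. Section~\ref{sec:part} gives the converse and the blind learner. Section~\ref{sec:place} proves separation, and Section~\ref{sec:coh} proves the square-root law. Section~\ref{sec:concl} concludes. The results are analytical, and no experiments are reported. The letters $c,C,C_1,\dots$ denote positive universal constants.

\section{System Model}\label{sec:model}
\subsection{Uplinks and Round Times}
Let $\N=\{1,\dots,N\}$ with $N\ge2$. An \emph{uplink} consists of a set $\mathcal X$ of antenna configurations, latencies $t_i(x)\in(0,\infty]$, and a cap $K$. A round selects $x\in\mathcal X$ and a \emph{cohort} $S\subseteq\N$ with $1\le|S|\le K$. It lasts $\max_{i\in S}t_i(x)$. We assume that
\[
\tau(S)=\min_{x\in\mathcal X}\max_{i\in S}t_i(x)
\]
is attained and that $\tau_i=\tau(\{i\})$ is finite. Cohorts with $\tau(S)=\infty$ are discarded. The uplink has \emph{gain at most} $\Gamma$ if a single configuration $x_0$ satisfies $t_i(x_0)\le\Gamma\tau_i$ for all $i$. Every uplink has gain at most $\infty$.

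In a PASS, the waveguide is $[0,L]$, and client $i$ is at distance $d_i(x)=\sqrt{(x-u_i)^2+r_i^2}$ from position $x$. If PAs at $x_1,\dots,x_{M'}$ feed one receiver, then \cite{DSP,LD}
\begin{equation}\label{eq:link}
h_i=\sqrt{\frac{\eta_f}{M'}}\sum_{m=1}^{M'}\frac{e^{-\mathrm jk_0(d_i(x_m)+n_ex_m)}}{d_i(x_m)},\qquad
t_i=t_i^{\rm comp}+\frac{t_i^{\rm up}}{\log_2(1+P_i|h_i|^2/\sigma_n^2)}.
\end{equation}
Here $k_0$ is the wavenumber, $n_e$ the refractive index, $\eta_f$ the Friis factor, $P_i/\sigma_n^2$ the transmit SNR, and $t_i^{\rm up}$ the payload divided by the bandwidth. We consider three architectures.
\begin{enumerate}
\item \emph{Fixed PA.} The set $\mathcal X$ is a single point.
\item \emph{Separately received PAs.} The waveguide is cut into $M\ge1$ consecutive closed segments, each with one movable PA, and $t_i(x)=\min_m\bar t_i(x_m)$. The single-PA latency $\bar t_i$ may be any positive, finite, continuous function that is nonincreasing on $[0,u_i]$ and nondecreasing on $[u_i,L]$. This includes \eqref{eq:link} with $M'=1$, after clipping $u_i$ to $[0,L]$.
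\item \emph{Coherent PAs.} A configuration is any set of $M'\le M$ positions at least half a wavelength apart, and \eqref{eq:link} applies.
\end{enumerate}

\subsection{Learning Problem}
The goal is to minimize $F=\sum_ip_iF_i$ on $\R^d$, where the weights $p_i>0$ sum to one and only client $i$ knows $F_i$. Write $\pmin=\min_ip_i$.

\begin{Assumption}\label{ass}
All $p_i\le1/2$. Each $F_i$ is $\Ls$-smooth and $\mu$-strongly convex, with $\kappa=\Ls/\mu\ge2$. Moreover, $F(0)-F^\star\le1$ and $\|\nabla F_i(0)\|\le G$ for a fixed $G\ge\sqrt{\Ls}/\pmin$. The target accuracy is $\epsilon\le1/100$.
\end{Assumption}

The lower bound on $G$ allows the data to be so heterogeneous that no client can be ignored. For a nonempty \emph{coalition} $A\subseteq\N$, define
\[
\ell_i=\kappa p_i,\qquad \ell(A)=\sum_{i\in A}\ell_i,\qquad \psi(A)=\max\{1,\sqrt{\ell(A)}\},
\]
and let $\psi(\emptyset)=0$. Other vectors indexed by clients are summed over sets in the same way. The logarithmic factors are
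\[
J=\lceil\log_4(1/\pmin)\rceil,\qquad \Lambda=1+\max\{0,\ln(1/(\kappa\pmin))\}.
\]
Thus $\ln N\le2J$ and $\Lambda\le CJ$, and $\Lambda=1$ when $\kappa\ge1/\pmin$.

\subsection{Co-Designed and Layered Schemes}
A \emph{scheme} specifies a protocol for each dimension $d$. The server chooses each cohort and configuration, the stopping time and the output $\hat w$ from the past messages and shared randomness. A participant uploads any function of its own loss, the past messages and the shared randomness. Message lengths are bounded by a polynomial in $d$, while the latencies are held fixed. We require $\E F(\hat w)-F^\star\le\epsilon$ on all instances.

The \emph{time} of a scheme is the supremum of its expected total duration over all $d$ and all instances. The infimum over schemes is $T^\star$. This is the time of the best co-design, since the scheme may depend on the uplink in any way.

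\begin{Definition}
A \emph{blind learner} issues \emph{polls}, which are subsets $U\subseteq\N$ of any size, and receives one message from each polled client. Its polls, messages and output do not depend on the uplink or on the elapsed time. A scheduler that sees only $U$ and the uplink splits the poll into cohorts of least total duration $\srv(U)$. The \emph{price of layering} of a family of uplinks is the infimum, over blind learners of accuracy $\epsilon$, of the largest ratio of their time to $T^\star$ on the family.
\end{Definition}

The function $\srv$ is monotone and subadditive, and the price is at least one. We do not charge for computation at the server or the scheduler.

\section{Participation Without Latency Information}\label{sec:part}
\subsection{A Converse for All Schemes}
The first question is how often a scheme must hear from a given coalition. Let $R_A$ be the number of rounds whose cohort meets $A$.

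\begin{Lemma}\label{lem:chain}
Let $\vartheta$ be a probability vector on the coalitions. For every scheme of finite time there are a dimension and a random instance for which
\begin{equation}\label{eq:chain}
\sum_A\vartheta_A\Pr\Big\{R_A\ge\frac{\psi(A)\ln(1/\epsilon)}{32\Lambda}\Big\}\ge\frac34 .
\end{equation}
The same holds for a blind learner with polls in place of rounds, and the instance can then be chosen independently of the uplink.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

For nonnegative cohort weights $y=(y_S)$, let $y\hit A=\sum_{S\cap A\ne\emptyset}y_S$ and $\cost(y)=\sum_Sy_S\tau(S)$. Define
\begin{equation}\label{eq:LP}
W=\min\{\cost(y):\ y\hit A\ge\psi(A)\text{ for all coalitions }A\},
\end{equation}
and let $y^\star$ be a minimizer. Put $A_s=\{i:\tau_i>s\}$. A cohort that meets $A_s$ lasts longer than $s$, and a cohort has at most $K$ members. Hence every $y$ satisfies
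\begin{equation}\label{eq:basic}
\int_0^\infty y\hit{A_s}\,ds\le\cost(y),\qquad \sum_i\tau_i\,y\hit{\{i\}}\le K\cost(y).
\end{equation}

\begin{Theorem}\label{thm:conv}
Under Assumption~\ref{ass}, every uplink satisfies $T^\star\ge W\ln(1/\epsilon)/(43\Lambda)$.
\end{Theorem}
\begin{proof}
Linear programming duality gives $z_A\ge0$ with $\sum_Az_A\psi(A)=W$ and $\sum_{A:A\cap S\ne\emptyset}z_A\le\tau(S)$ for every cohort $S$. Every run therefore lasts at least $\sum_Az_AR_A$. Apply Lemma~\ref{lem:chain} with $\vartheta_A=z_A\psi(A)/W$, and note that $3/128>1/43$.
\end{proof}

\subsection{A Blind Learner}
The learner must come close to the demand $\psi(A)$ for all coalitions at once, without knowing which of them are expensive. It does so by polling at $J+1$ time scales. For $0\le k\le J$, set
\begin{gather*}
\beta=384(J+1),\qquad V_k=2^k\big\lceil\sqrt{\beta\kappa\pmin}\,\big\rceil,\qquad H=V_J,\qquad H_k=H/V_k,\\
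\theta_k=\frac{V_k}{4(J+1)},\qquad\Theta=1+\sum_k\theta_k,\qquad\eta=\frac4{\mu H}.
\end{gather*}
A \emph{level-$k$ sampler} is a random vector $\omega\in\R^N$ with $\E\omega_i=1$ and
\begin{equation}\label{eq:sampler}
\E\Big\|\sum_i(\omega_i-1)g_i\Big\|^2\le\frac{V_k^2}{\beta}\sum_i\frac{\|g_i\|^2}{\ell_i}\quad\text{for all vectors }g_1,\dots,g_N .
\end{equation}
At level $0$ we always take $\omega_i=1$. The support of $\omega$ is denoted by $U_k$.

\smallskip
\noindent\textbf{Algorithm 1 (one stage, started at $w$).} Put $\ba_0=\bz_0=w$. At level $k$, divide the steps $t=0,\dots,H-1$ into $V_k$ epochs of length $H_k$. Step $t$ is as follows.
\begin{enumerate}
\item The anchor $\phi_k$ equals $w$ in the first level-$k$ epoch. In later epochs it is the mean of $\bz_{t'+1}$ over the steps $t'$ of the previous level-$k$ epoch. Set $\bb_t=(\ba_t+\sum_k\theta_k\phi_k)/\Theta$.
\item Let $\tilde\phi_k=\phi_k$ for $k<J$ and $\tilde\phi_J=\bb_t$. Define $\delta_{i0}=p_i\nabla F_i(\tilde\phi_0)$ and $\delta_{ik}=p_i(\nabla F_i(\tilde\phi_k)-\nabla F_i(\tilde\phi_{k-1}))$ for $k\ge1$. A \emph{level-$k$ estimate} draws a fresh $\omega$, polls its support and returns $\sum_i\omega_i\delta_{ik}$.
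\item For each level whose epoch starts at $t$, store a level-$k$ estimate $m_k$.
\item Independently for each level, with probability $1/H_k$, obtain another estimate $m_k'$ and set $\hat m_k=m_k+H_k(m_k'-m_k)$. Otherwise set $\hat m_k=m_k$.
\item With $\bg_t=\sum_k\hat m_k$, set $\ba_{t+1}=\ba_t-\eta\bg_t$ and $\bz_{t+1}=\bb_t-\eta\bg_t/\Theta$.
\end{enumerate}
The stage returns the mean of $\bz_1,\dots,\bz_H$.
\smallskip

\begin{Proposition}\label{prop:alg}
For any samplers, $\lceil\log_2(4/\epsilon)\rceil$ stages started at $0$ reach accuracy $\epsilon$, with uploads quantized to $O(d\log(G/(\epsilon\sqrt\mu)))$ bits. The time is at most
\begin{equation}\label{eq:time}
C\ln(1/\epsilon)\sum_{k=0}^JV_k\,\E\srv(U_k).
\end{equation}
\end{Proposition}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

Each upload needs at most two passes over the local data. From now on, \emph{the blind learner} is Algorithm 1 with independent polls. Client $i$ enters $U_k$ with probability
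\[
\sigma_{i0}=1,\qquad\sigma_{ik}=\min\{1,\beta\ell_i/V_k^2\}\quad(k\ge1),
\]
and then has weight $1/\sigma_{ik}$. This satisfies \eqref{eq:sampler} and does not involve the uplink. Let $\Tb$ be its time. With $\nu_k=V_k/(2\sqrt\beta)$, we have
\begin{equation}\label{eq:nu}
\nu_0\le\psi(\{i\}),\qquad \sigma_{ik}\le\ell_i/\nu_k^2\quad(k\ge1).
\end{equation}
Theorem~\ref{thm:conv} and \eqref{eq:time} reduce the analysis to the service time of a single poll:
\begin{equation}\label{eq:reduce}
\E\srv(U_k)\le\Upsilon W/\nu_k\ \text{ for all }k\quad\Longrightarrow\quad
\Tb\le CJ^{3/2}\Upsilon W\ln(1/\epsilon)\le C'\Lambda J^{3/2}\Upsilon\,T^\star .
\end{equation}

\subsection{A Fixed PA}
For a PA held at $x$, order the clients so that $t_1(x)\le\dots\le t_N(x)$, and put $t_0=0$. Define
\[
\Psi(x)=\sum_{i=1}^N\big(t_i(x)-t_{i-1}(x)\big)\,\psi(\{i,\dots,N\})+\frac1K\sum_{i=1}^Nt_i(x)\,\psi(\{i\}).
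\]

\begin{Corollary}\label{cor:fixed}
For a fixed PA, $c\,\Psi(x)\ln(1/\epsilon)/\Lambda\le T^\star\le\Tb\le C\sqrt J\,\Psi(x)\ln(1/\epsilon)$.
\end{Corollary}
\begin{proof}
The first sum in $\Psi$ equals $\int_0^\infty\psi(A_s)\,ds$. So \eqref{eq:basic} gives $\Psi\le2W$, and Theorem~\ref{thm:conv} gives the lower bound.

Serving a poll in groups of $K$, slowest first, shows that $\srv(U)\le\max_{i\in U}t_i+K^{-1}\sum_{i\in U}t_i$. For every coalition,
\[
\sum_kV_k\Pr\{U_k\cap A\neq\emptyset\}\le V_0+\sum_{k\ge1}\min\{V_k,\beta\ell(A)/V_k\}\le6\sqrt\beta\,\psi(A).
\]
Apply this to the sets $A_s$ and to the singletons, and insert the result in \eqref{eq:time}.
\end{proof}

\begin{Remark}
The static placement problem of \cite{LD} therefore decouples in our model. Minimizing $\Psi(x)$ and running the blind learner is within $C\Lambda\sqrt J$ of the best joint choice of position and scheme. For equal weights and $\kappa\ge N$, the $r$-th largest latency enters $\Psi$ with weight proportional to $\sqrt r-\sqrt{r-1}+1/K$. In particular, the weight of a latency gap does not grow with $K$.
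\end{Remark}

An \emph{i.i.d.\ scheme} forms each cohort from $K$ fresh independent draws from a fixed distribution $q$, as in \cite{LD,Luo}. The distribution, the learning rule and the stopping rule are arbitrary.

\begin{Corollary}\label{cor:iid}
Let $K\ge2$. Consider a fixed PA, $K^2$ clients of latency $1$ and $K^3$ clients of latency $1/K$, with equal weights and $\kappa\ge N$. Every i.i.d.\ scheme has time at least $cK\Tb/\sqrt{\ln K}$.
\end{Corollary}
\begin{proof}
Put $n=\sqrt{\kappa/N}\ln(1/\epsilon)$. Corollary~\ref{cor:fixed} gives $\Tb\le CnK\sqrt{\ln K}$. In Lemma~\ref{lem:chain}, spread half of $\vartheta$ uniformly over the singletons of each class. The fast clients must then upload at least $cnK^3$ times in expectation, and the slow clients at least $cnK^2$ times.

Let $\bar R$ be the expected number of rounds, and let $\delta$ be the mass of $q$ on the slow class. Then $\bar R\ge cnK^2$, and Wald's identity gives $\bar RK\delta\ge cnK^2$. By the same identity, the time is at least $\bar R(1-(1-\delta)^K)\ge\frac12\bar R\min\{1,K\delta\}\ge\frac c2nK^2$.
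\end{proof}

\section{Pinching-Antenna Placement: A Separation Theorem}\label{sec:place}
When the PAs can move, a co-designed scheme may select neighboring clients and bring an antenna to them. A blind learner polls clients scattered along the whole waveguide, so one might expect a large loss. The next lemma rules this out. On a line, any schedule that meets every sufficiently heavy coalition can be turned into one that serves an independent sample.

\begin{Lemma}\label{lem:line}
Consider separately received PAs, with any $M$ and $K$. Let $U$ contain each client $i$ independently with probability $\sigma_i>0$. If $y\hit A\ge\min\{1,\sigma(A)\}$ for every coalition $A$, then $\E\srv(U)\le C\cost(y)\ln N$.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:line}.\end{proof}

\begin{Theorem}[Separation]\label{thm:sep}
Under Assumption~\ref{ass}, every uplink with separately received PAs satisfies
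\[
\frac{W\ln(1/\epsilon)}{43\Lambda}\le T^\star\le\Tb\le CJ^{5/2}W\ln(1/\epsilon).
\]
In particular, the price of layering of this family is at most $C'\Lambda J^{5/2}$.
\end{Theorem}
\begin{proof}
Take $y=y^\star/\nu_k$. By \eqref{eq:nu}, $y\hit A\ge1$ if $k=0$, and $y\hit A\ge(\sum_{i\in A}\sigma_{ik})^{1/2}$ if $k\ge1$. Lemma~\ref{lem:line} applies in both cases, so \eqref{eq:reduce} holds with $\Upsilon=CJ$.
\end{proof}

\begin{Remark}
Moving the PAs can still shorten training greatly, since it can greatly reduce $W$. Theorem~\ref{thm:sep} says that the scheduler can collect this benefit alone. The learner needs no locations, no latencies, and no knowledge of $K$ or $M$.
\end{Remark}

\section{Coherent Pinching Antennas: A Square-Root Law}\label{sec:coh}
It remains to ask whether any uplink makes co-design necessary, and by how much.

\begin{Theorem}[Square-root law]\label{thm:law}
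Let Assumption~\ref{ass} hold, let $\Gamma\in[1,\infty]$, and put $\Xi=\min\{\sqrt\Gamma,N^{1/4}\}$.
\begin{enumerate}
\item[(i)] On every uplink of gain at most $\Gamma$, $\Tb\le C\Lambda J^{5/2}\,\Xi\,T^\star$.
\item[(ii)] Suppose that the weights are equal, $\kappa\ge N$ and $2\le M\le\sqrt N$. There is an uplink with at most $M$ coherent PAs, $K=N$ and gain at most $7M$ with the following property. For every blind learner, some relabeling of the clients makes its time at least $c\sqrt M\,T^\star/\ln^{7/2}N$.
\end{enumerate}
For equal weights and $\kappa\ge N$, the price of layering of the uplinks of gain at most $\Gamma$ therefore lies between $c\,\Xi/\ln^{7/2}N$ and $C\,\Xi\ln^{5/2}N$.
\end{Theorem}

The last assertion follows by taking $M=\lfloor\min\{\Gamma/7,\sqrt N\}\rfloor$. If this is less than $2$, then $\Xi$ is bounded and the lower bound is trivial.

\subsection{Upper Bound for Every Uplink}
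\begin{proof}[Proof of Theorem~\ref{thm:law}(i)]
Fix a level $k$. Call a client \emph{heavy} if $\psi(\{i\})\ge\nu_k/\Xi$, and \emph{light} otherwise. The weights $\Xi y^\star/\nu_k$ fractionally cover the heavy clients. The greedy set cover costs at most $1+\ln N$ times any fractional cover \cite{Chv}. So all heavy clients can be served in time $(1+\ln N)\Xi W/\nu_k$.

By \eqref{eq:nu}, light clients occur only for $k\ge1$, and they satisfy
\[
\sigma_{ik}\le\ell_i/\nu_k^2\le\sqrt{\ell_i}/(\Xi\nu_k).
\]
If $\Xi=N^{1/4}$, serve each polled light client alone. By Cauchy--Schwarz and \eqref{eq:basic}, the expected time is at most
\[
\frac1{\Xi\nu_k}\int_0^\infty\sum_{i\in A_s}\sqrt{\ell_i}\,ds\le\frac{\sqrt N}{\Xi\nu_k}\int_0^\infty\psi(A_s)\,ds\le\frac{\Xi W}{\nu_k}.
\]
If $\Xi=\sqrt\Gamma$, let $B_r$ be the set of light clients with $2^{r-1}<\tau_i\le2^r$, and let $n_r$ of them be polled. Serve these either alone or in groups of $K$ at the configuration $x_0$. This takes at most
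\[
2^r\min\{n_r,\Gamma(1+n_r/K)\}\le2^r\big(\sqrt{\Gamma n_r}+\Gamma n_r/K\big).
\]
By Jensen's inequality, the expected total is at most
\[
\frac{\sqrt\Gamma}{\nu_k}\sum_r2^r\sqrt{\ell(B_r)}+\frac{2\Gamma}{K\Xi\nu_k}\sum_i\tau_i\sqrt{\ell_i}\le\frac{6\Xi W}{\nu_k}.
\]
Here we used \eqref{eq:basic} and the inclusion $B_r\subseteq A_s$ for $2^{r-2}<s\le2^{r-1}$. Thus \eqref{eq:reduce} holds with $\Upsilon=CJ\Xi$.
\end{proof}

\subsection{Lower Bound from Grating Lobes}
Measure lengths in wavelengths and write $\mathbf e(t)=e^{2\pi\mathrm jt}$. Take $Q=32N$, $L=Q/2$ and $n_e=3/2$. Place client $i$ at $u_i=-R_0i/Q$ and $r_i=\sqrt{R_0^2-u_i^2}$. Then $d_i(x)=R_0+xi/Q+o(1)$ as $R_0\to\infty$, uniformly on $[0,L]$. Define
\[
\alpha_i(x)=\frac{R_0|h_i(x)|}{\sqrt{\eta_fM}},\qquad
\varphi_i(x)=\frac1{\sqrt{MM'}}\sum_{m=1}^{M'}\mathbf e\big((n_e+i/Q)x_m\big).
\]
Fix $R_0$ so large that $\big|\alpha_i-|\varphi_i|\big|\le1/(4\sqrt M)$ for all clients and configurations. In particular, $\alpha_i\le5/4$. Take $t_i^{\rm comp}=0$, equal payloads, and a common power for which the received SNR is $\alpha_i^2/2$. This SNR is at most one, so in a suitable unit of time
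\begin{equation}\label{eq:lat}
\alpha_i(x)^{-2}\le t_i(x)\le2\alpha_i(x)^{-2}.
\end{equation}
A single PA gives $t_i\le4M$ for all $i$, while $\tau_i\ge16/25$. Hence the gain is at most $7M$.

Evenly spaced PAs have many narrow lobes. If the spacing is random, the clients inside the lobes form an accurate sample of the population.

\begin{Lemma}\label{lem:grating}
On this uplink there is a random vector $\omega$ with $\E\omega_i=1$ whose support is served in one round of duration at most $8$, and
\[
\E\Big\|\sum_i(\omega_i-1)g_i\Big\|^2\le C_1M\ln N\sum_i\|g_i\|^2\quad\text{for all vectors }g_i .
\]
\end{Lemma}
\begin{proof}See Appendix~\ref{app:grating}.\end{proof}

A set of clients chosen without reference to the geometry cannot be aligned with the lobes.

\begin{Lemma}\label{lem:random}
On this uplink, a uniformly random set $U$ of any given size satisfies $\E\srv(U)\ge c\min\{|U|,M\}/\ln^2N$.
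\end{Lemma}
\begin{proof}See Appendix~\ref{app:random}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
Put $\ell=\kappa/N\ge1$. Then $\sqrt{\beta\ell}\le V_0\le2\sqrt{\beta\ell}$ and $H\le4\sqrt{\beta\kappa}$.

For the co-designed scheme, run Algorithm 1 with the following samplers. At level $k\ge1$, average $\lceil C_1\beta\ell M\ln N/V_k^2\rceil$ independent copies of the vector in Lemma~\ref{lem:grating}. This satisfies \eqref{eq:sampler}. Serve level $0$ with a single PA. Since $M\sqrt\ell\le\sqrt\kappa$, the sum in \eqref{eq:time} is at most
\[
4MV_0+8\sum_{k\ge1}\Big(V_k+\frac{C_1\beta\ell M\ln N}{V_k}\Big)\le C\sqrt{\beta\kappa}\,\ln N .
\]
Hence $T^\star\le C\sqrt\kappa\,\ln^{3/2}N\,\ln(1/\epsilon)$ under every labeling.

Now take any blind learner of finite time. Split the labels into $M$ coalitions of size at least $N/(2M)$, and apply Lemma~\ref{lem:chain} with $\vartheta$ uniform on them. A poll $U$ meets at most $\min\{|U|,M\}$ of these coalitions, so
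\[
\E\sum_{\text{polls }U}\min\{|U|,M\}\ge\sum_A\E R_A\ge c\sqrt{M\kappa}\,\ln(1/\epsilon).
\]
Assign the labels to the locations by an independent uniform permutation. The polls do not depend on this permutation. By Lemma~\ref{lem:random}, the expected time is at least $c'\sqrt{M\kappa}\ln(1/\epsilon)/\ln^2N$. Some permutation attains this average.
\end{proof}

\begin{Remark}
The lower bound persists if the learner knows all the locations and lacks only their assignment to labels. All the $\tau_i$ in the construction are within a constant factor of each other. The gain thus comes from knowing which clients can share a beam, and not from knowing which clients are slow.
\end{Remark}

\begin{Remark}
Model \eqref{eq:link} neglects re-radiation between PAs. For $n_e=3/2$ it coincides with the lossless hybrid selection and aggregation model of \cite{SWAN} with segments two wavelengths long, which has no re-radiation. The PAs in Lemma~\ref{lem:grating} are more than two wavelengths apart and so occupy distinct segments. Theorem~\ref{thm:law}(ii) therefore also holds in that model.
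\end{Remark}

\section{Conclusions}\label{sec:concl}
For smooth strongly convex FL with full local gradients, the worst-case value of cross-layer design depends on how the antennas are combined. With separately received PAs on a line it is at most polylogarithmic. With a reconfiguration gain $\Gamma$ it is at most $\min\{\sqrt\Gamma,N^{1/4}\}$ up to logarithms, and coherent PAs can attain this.

We have not determined the exact logarithmic factors, and the lower bound uses a far-field, low-SNR geometry. The theorems do not cover nonconvex losses, noisy local gradients, or accuracies so coarse that some clients can be ignored. Latency-aware sampling may gain more in those settings.

\appendices
\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Rescale $w$ so that $\mu=1$, $\Ls=\kappa$ and $G\ge\sqrt\kappa/\pmin$. We build one chain for each $A$ with $\vartheta_A>0$, on mutually orthogonal subspaces.

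\emph{Teams.} Choose $P\subseteq A$ such that $P$ and $P'=\N\setminus P$ both have weight at least $p(A)/3$. If some $i\in A$ has $p_i\ge p(A)/3$, take $P=\{i\}$ and use $p_i\le1/2$. Otherwise add members of $A$ until their weight first reaches $p(A)/3$.

Put $\lambda=\ell(A)/12$, and let $\rho\in(0,1)$ solve $\lambda(1-\rho)^2=\rho$. Since $\rho^{-1/2}-\rho^{1/2}=\lambda^{-1/2}$,
\[
\ln(1/\rho)\le\min\{\lambda^{-1/2},\,2\ln(1+\lambda^{-1/2})\}\le4\Lambda/\psi(A).
\]
Let $k$ be the largest integer with $\rho^{2k-2}\ge\sqrt\epsilon$. Then
\begin{equation}\label{eq:k}
k/2\ge\psi(A)\ln(1/\epsilon)/(32\Lambda).
\end{equation}
Fix $n\ge k$ with $\rho^{2n-2}\le(1-\rho)/2$.

\emph{Chains.} Let $D\to\infty$, and put $\zeta=D^{-1/4}$ and $Z=\lfloor e^{\sqrt D/4}\rfloor$. Applying Hoeffding's inequality to random sign vectors gives unit vectors $v_1,\dots,v_Z\in\R^D$ with $|\langle v_s,v_{s'}\rangle|\le\zeta$ for $s\ne s'$.

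Draw independent uniform maps $\pi_0,\dots,\pi_{n-1}$ from $\{1,\dots,Z\}$ to itself. Set $s_0=1$ and $s_{j+1}=\pi_j(s_j)$. Team $P$ \emph{owns} $\pi_j$ for even $j$, and $P'$ owns it for odd $j$. For $w_1,\dots,w_n\in\R^D$, define
\begin{gather*}
\mathcal C_j=\{(w,w'):\langle v_s,w\rangle-\langle v_{\pi_j(s)},w'\rangle\le2\zeta\text{ for all }s\},\\
\Phi=\frac12\sum_{j=1}^n\|w_j\|^2-\langle v_{s_1},w_1\rangle+\lambda\sum_{j=1}^{n-1}\dist^2\big((w_j,w_{j+1}),\mathcal C_j\big).
\end{gather*}
Give the linear term to $P$, and the $j$-th distance term to the owner of $\pi_j$. The distance terms of one team involve disjoint variables. So the sum $\Phi^i$ of the terms given to the team of client $i$ is convex and $2\lambda$-smooth.

Put $b_A^2=\vartheta_A/(1-\rho_A)$, and let $w^A$ be the component of $w$ in the subspace of $A$. Set
\[
F_i(w)=\frac12\|w\|^2+\sum_A\frac{b_A^2\,\Phi_A^i(w^A/b_A)}{p(\text{team of }i\text{ for }A)},\qquad\text{so that}\qquad F(w)=\sum_Ab_A^2\Phi_A(w^A/b_A).
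\]
Each $F_i$ is $1$-strongly convex, with smoothness at most $1+\kappa/2\le\kappa$. Since $0\in\mathcal C_j$ and $1/(1-\rho)=1+\sqrt{\rho\lambda}\le\kappa$, we also have $\|\nabla F_i(0)\|^2\le\kappa/\pmin^2$.

\emph{Values.} The pair $(mv_{s_j},mv_{s_{j+1}})$ lies in $\mathcal C_j$ for $0\le m\le1$. Take $w_j=(1-\rho)\rho^{j-1}v_{s_j}$, and let $m$ be the mean of two consecutive coefficients. The $j$-th distance term is then at most $\frac\lambda2(1-\rho)^4\rho^{2j-2}$. Summing the geometric series gives $\min\Phi\le-(1-\rho)/2$.

For arbitrary $w_j$, put $\xi_j=\langle v_{s_j},w_j\rangle$. The $j$-th distance term is at least
\[
\tfrac\lambda2(\xi_j-\xi_{j+1}-2\zeta)_+^2\ge\rho^j(\xi_j-\xi_{j+1})-2\zeta-\rho^{2j}/(2\lambda).
\]
Fix $1\le l\le n$. Use this bound and $\|w_j\|^2\ge\xi_j^2$ for $j<l$, and minimize over those $\xi_j$. Keep $\frac12\|w_l\|^2$ and drop the remaining nonnegative terms. This yields
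\begin{equation}\label{eq:phi}
\Phi\ge-\frac{1-\rho}2(1-\rho^{2l-2})-2\zeta l+\frac12\|w_l\|^2-\rho^{l-1}\xi_l .
\end{equation}
With $l=n$ and $D$ large, this gives $\min\Phi\ge-(1-\rho)$. Hence $F(0)-F^\star\le1$, and Assumption~\ref{ass} holds. With $l=k$, it gives
\begin{equation}\label{eq:gap}
\Phi-\min\Phi\ge\frac{1-\rho}2\sqrt\epsilon-2\zeta k-\frac12\langle v_{s_k},\bar w_k\rangle^2,
\end{equation}
where $\bar w_k=w_k/\|w_k\|$, or $0$ if $w_k=0$.

\emph{Information.} Every round lasts at least $\min_i\tau_i>0$. So there is a number $\bar R$, independent of $d$, such that more than $\bar R$ rounds occur with probability at most $1/100$. Cut the protocol off after $\bar R$ rounds. Its transcript then has at most $\mathrm{poly}(D)$ bits.

Fix one chain, and condition on the shared randomness and on all other chains. What remains is a deterministic protocol between $P$ and $P'$, whose inputs are independent.

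Let $R_0$ be the first round that meets $P$. For $j\ge1$, let $R_j$ be the first round after $R_{j-1}$ that meets the owner of $\pi_j$, or $\infty$ if there is none. Let $m_j$ consist of the uploads of the team that does \emph{not} own $\pi_j$, in rounds $R_{j-1}$ to $R_j$ inclusive, starting from the first round when $j=0$. The owner of $\pi_j$ is silent strictly between these two rounds, and uploads within a round are simultaneous. So $m_j$ is a function of $m_0,\dots,m_{j-1}$ and the input of the non-owner.

Put $X_j=(m_0,\dots,m_j,s_1,\dots,s_j)$. Let $e_j$ be the expected total variation distance between the law of $s_{j+1}$ given $X_j$ and the uniform law. Then $e_0=0$.

For $j\ge1$, the variable $X_{j-1}$ is the transcript of a deterministic two-party protocol. The two inputs therefore remain independent given $X_{j-1}$. Given $X_{j-1}$, the pair $(s_j,m_j)$ depends only on the input of the non-owner of $\pi_j$. Hence the law of $s_{j+1}$ given $X_j$ is the law of $\pi_j(s)$ given $X_{j-1}$, evaluated at $s=s_j$. Replacing $s_j$ by a uniform index costs at most $e_{j-1}$. Pinsker's and Jensen's inequalities now give
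\[
e_j\le e_{j-1}+\Big(\frac1Z\sum_sI(\pi_j(s);X_{j-1})\Big)^{1/2}\le e_{j-1}+\big(\mathrm{Ent}(X_{j-1})/Z\big)^{1/2}.
\]
The last step uses the independence of the entries of $\pi_j$. The entropy $\mathrm{Ent}(X_{j-1})$ is at most $\mathrm{poly}(D)$, so $e_{k-1}\to0$.

Let $\mathcal E_A$ be the event that the protocol halts within $\bar R$ rounds and $R_{k-1}=\infty$. This event, and the output on it, are determined by $X_{k-1}$. By Gershgorin's theorem, $Z^{-1}\sum_s\langle v_s,u\rangle^2\le1/Z+\zeta$ whenever $\|u\|\le1$. The last term of \eqref{eq:gap}, evaluated at the output, therefore contributes $o(1)$ in expectation on $\mathcal E_A$. Summing over the chains,
\[
\epsilon\ge\frac{\sqrt\epsilon}2\sum_A\vartheta_A\Pr(\mathcal E_A)-o(1).
\]
If $R_{k-1}<\infty$, then at least $k/2$ rounds meet $P\subseteq A$. Hence
\[
\sum_A\vartheta_A\Pr\{R_A<k_A/2\}\le2\sqrt\epsilon+1/100+o(1)\le1/4
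\]
for large $D$. Together with \eqref{eq:k}, this proves \eqref{eq:chain}. The argument did not use the cap $K$, so it applies unchanged to polls. \hfill$\square$

\section{Proof of Proposition~\ref{prop:alg}}\label{app:alg}
First suppose that uploads are exact. Write $\Delta=F-F^\star$, let $w^\star$ be the minimizer, and put
\[
D_k=F(\phi_k)-F(\bb_t)-\langle\nabla F(\bb_t),\phi_k-\bb_t\rangle\ge0 .
\]

\emph{Variance.} Let $v_k$ be the variance of a fresh level-$k$ estimate at step $t$, so $v_0=0$. Condition on everything up to and including item 3 of step $t$. Then $\bg_t$ has mean $\sum_{k,i}\delta_{ik}=\nabla F(\bb_t)$, and its variance is
\[
\mathrm{Var}_t\le\sum_kH_k\Big(v_k+\Big\|m_k-\sum_i\delta_{ik}\Big\|^2\Big).
\]
The epochs are nested, so the vectors $\delta_{ik}$ are constant during a level-$k$ epoch. The squared norm above therefore has expectation $\E v_k$.

The function $f_i=p_iF_i$ is convex and $\mu\ell_i$-smooth, so
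\[
\|\nabla f_i(u)-\nabla f_i(b)\|^2\le2\mu\ell_i\big(f_i(u)-f_i(b)-\langle\nabla f_i(b),u-b\rangle\big).
\]
Hence $\sum_i\|\delta_{ik}\|^2/\ell_i\le4\mu(D_k+D_{k-1})$ for $k\ge1$. By \eqref{eq:sampler},
\begin{equation}\label{eq:var}
\eta\,\E\mathrm{Var}_t\le\frac{32}\beta\sum_{k\ge1}V_k\E(D_k+D_{k-1})\le\sum_{k\ge0}\theta_k\E D_k .
\end{equation}

\emph{One step.} Since $H^2\ge\beta\kappa$, we have $\Ls\eta\le\theta_J\le\Theta$. Smoothness gives
\[
\Theta\big(F(\bz_{t+1})-F(\bb_t)\big)\le-\eta\langle\nabla F(\bb_t),\bg_t\rangle+\tfrac\eta2\|\bg_t\|^2 .
\]
With $Y_t=\|\ba_t-w^\star\|^2/(2\eta)$, we also have $\langle\bg_t,\ba_t-w^\star\rangle=Y_t-Y_{t+1}+\frac\eta2\|\bg_t\|^2$. Finally, $\ba_t=\bb_t+\sum_k\theta_k(\bb_t-\phi_k)$, so convexity gives
\[
\langle\nabla F(\bb_t),\ba_t-w^\star\rangle\ge\Theta\Delta(\bb_t)-\sum_k\theta_k\Delta(\phi_k)+\sum_k\theta_kD_k .
\]
Combine these three relations and take expectations. The gradient terms add up to $\eta\,\E\mathrm{Var}_t$, which \eqref{eq:var} absorbs. Thus
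\begin{equation}\label{eq:step}
\Theta\,\E\Delta(\bz_{t+1})\le\sum_k\theta_k\E\Delta(\phi_k)+\E Y_t-\E Y_{t+1}.
\end{equation}

\emph{One stage.} By Jensen's inequality, the sum of $\Delta(\phi_k)$ over all steps is at most $H_k\Delta(w)+\sum_t\Delta(\bz_{t+1})$. Moreover, $\sum_k\theta_kH_k=H/4$, and strong convexity gives $Y_0\le H\Delta(w)/4$. Summing \eqref{eq:step} yields $\sum_t\E\Delta(\bz_{t+1})\le H\Delta(w)/2$. Each stage therefore halves the expected error. It uses $2V_k$ level-$k$ estimates in expectation, which gives \eqref{eq:time}.

\emph{Quantization.} Rescale so that $\mu=1$. Then $\kappa$ and $1/\pmin$ are at most $G^2$. Round each uploaded coordinate, independently and without bias, to a grid of mesh $\gamma/\sqrt d$. Estimates remain unbiased, and the variance of each grows by at most $\gamma^2\sum_i\E\omega_i^2\le\gamma^2\mathrm{poly}(G)$. Choose $\gamma=1/\mathrm{poly}(G/\epsilon)$ so that each stage adds at most $\epsilon/8$ to the error. The final expected error is then at most $\epsilon/2$.

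Partial sums of \eqref{eq:step} bound the second moments of $\ba_t$ and $\bz_t$, and hence of all query points, by $\mathrm{poly}(G)$. Also $\|\nabla F_i(w)\|\le G+\kappa\|w\|$. By Markov's inequality and a union bound, with probability at least $1-\epsilon/2$ no upload has norm above some $G_0=\mathrm{poly}(G/\epsilon)$. If one does, the client reports an overflow, and the server stops and outputs $0$, whose error is at most one. The total expected error is at most $\epsilon$. A grid point in the ball of radius $G_0+\gamma$ is described by $O(d\log(G_0/\gamma))$ bits. \hfill$\square$

\section{Proof of Lemma~\ref{lem:line}}\label{app:line}
Write $Y=\cost(y)$, and fix an optimal configuration for each cohort. Give each client a \emph{home segment} that contains $u_i$. Note that $\tau_i=\bar t_i(u_i)$ and $\sigma_i\le y\hit{\{i\}}$.

Let $\bar r=\lceil\log_2(8N)\rceil$ and $T_r=2^rY/N$. For $1\le r\le\bar r$, \emph{class} $r$ consists of the cohorts with $T_{r-1}<\tau(S)\le T_r$. Let $y_r$ be its total $y$-mass. Cohorts with $\tau(S)>T_{\bar r}$ are \emph{long}, and their mass is at most $1/8$. We have
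\[
\sum_rT_ry_r\le2Y,\qquad\sum_rT_r\le32Y .
\]

\emph{Extreme clients.} Serve polled clients with $\tau_i\le T_0$ alone, in total time at most $Y$. Any set $A$ of clients with $\tau_i>T_{\bar r}$ has $y\hit A\le1/8$, and hence $\sigma(A)\le y\hit A$. By \eqref{eq:basic}, serving these clients alone takes expected time at most $Y$. From now on we consider only the other clients. Each cohort that contains one of them is long or belongs to a class.

\emph{Marks.} The PA positions of class $r$ define a measure of mass $y_r$ on each segment. Place at most $16\bar ry_r+2$ \emph{marks} in each segment, including both endpoints, so that every open gap between consecutive marks has mass at most $1/(16\bar r)$. Taking quantiles achieves this.

Client $i$ is \emph{marked in class $r$} if $\bar t_i\le T_r$ at some mark of that class. Suppose that $i$ belongs to a cohort of class $r$ but is not marked in that class. The interval $\{\bar t_i\le T_r\}$ then contains $u_i$ and a PA of the cohort, but no mark. So $u_i$ and the PA of its home segment lie in the same gap.

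Client $i$ has \emph{type I} if the cohorts that contain $i$, in the classes where $i$ is marked, have mass at least $\sigma_i/4$. Otherwise it has \emph{type II}.

\emph{Type I.} Let $r(i)$ be the first class in which $i$ is marked. Then $\sigma_iT_{r(i)}\le8\sum_{S\ni i}y_S\tau(S)$. Taking one mark from each segment at a time, all marks of class $r$ are visited by at most $16\bar ry_r+2$ configurations. If $n_r$ polled clients have $r(i)=r$, they can be served in at most $16\bar ry_r+2+n_r/K$ rounds of duration at most $T_r$. The expected total is at most $(32\bar r+72)Y$.

\emph{Type II.} We claim that every set $A$ of type II clients with a common home segment satisfies
\begin{equation}\label{eq:hall}
\sigma(A)\le16\,y\hit A .
\end{equation}
This follows from the hypothesis if $\sigma(A)\le2$. Otherwise, sort $A$ by $u_i$ and cut off consecutive blocks $B$ with $1\le\sigma(B)<2$. There are at least $(\sigma(A)-1)/2\ge\sigma(A)/4$ blocks.

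The cohorts that meet a block $B$ have mass at least one. Remove three kinds of them:
\begin{itemize}
\item long cohorts, of mass at most $1/8$;
\item cohorts containing a member of $B$ that is marked in their class, of mass at most $\sigma(B)/4<1/2$;
\item cohorts whose PA in the home segment shares a gap of their class with the smallest or the largest $u_i$ of $B$, of mass at most $2\bar r/(16\bar r)=1/8$.
\end{itemize}
Mass at least $1/4$ remains. The home PA of a remaining cohort lies in a gap that contains some $u_i$ of $B$ but neither extreme one. So it lies strictly between the two extremes. These open intervals are disjoint for different blocks, and no cohort is counted twice. This proves \eqref{eq:hall}.

Let $n_{rm}$ be the number of polled type II clients with home segment $m$ and $T_{r-1}<\tau_i\le T_r$. Moving each PA to one such client at a time, we serve them in at most $\max_mn_{rm}+\sum_mn_{rm}/K$ rounds of duration at most $T_r$.

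Let $\bar y_r$ be the mass of the cohorts with $\tau(S)>T_{r-1}$. Then $\sum_rT_r\bar y_r\le4Y$, and \eqref{eq:hall} gives $\E n_{rm}\le16\bar y_r$. At most $N$ segments are home segments, so
\[
\E\max_mn_{rm}\le\ln\sum_m\E e^{n_{rm}}\le\ln N+32\bar y_r .
\]
By \eqref{eq:basic}, the terms divided by $K$ contribute at most $2Y$. Type II therefore takes expected time at most $(32\ln N+130)Y$. Adding the three parts proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:grating}}\label{app:grating}
Let $a_0=\lfloor N/M\rfloor\ge\lfloor\sqrt N\rfloor\ge2$, and let $\mathcal P$ be the set of primes in $(a_0,2a_0]$. Chebyshev's bounds and Bertrand's postulate give $|\mathcal P|\ge ca_0/\ln a_0$.

Draw $a\in\mathcal P$ and $b\in[0,1)$ independently and uniformly. For $0\le m<M$, put a PA at $x_m=ma+\varepsilon_m$, where $\varepsilon_m\in[0,1)$ is chosen so that $n_ex_m\equiv mb\pmod1$. These positions lie in $[0,2N]$ and are more than $2$ apart. Put $\delta=1/(8M)$ and
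\[
\omega_i=\delta^{-1}\mathbf 1\{(b+ia/Q)\bmod1<\delta\}.
\]
Then $\E\omega_i=1$. The phase of the $m$-th term of $\varphi_i$ is $m(b+ia/Q)+i\varepsilon_m/Q$ modulo one. If $\omega_i>0$, all these phases lie in $[0,5/32]$. Hence $|\varphi_i|\ge\cos(5\pi/32)>3/4$ and $\alpha_i\ge1/2$. By \eqref{eq:lat}, $t_i\le8$.

The Fourier coefficients of $\delta^{-1}\mathbf 1_{[0,\delta)}$ satisfy $f_0=1$ and $|f_r|\le\min\{1,3M/|r|\}$. Put $\hat g(n)=\sum_ig_i\mathbf e(in/Q)$. Parseval's identity in $b$ gives
\[
\E\Big\|\sum_i(\omega_i-1)g_i\Big\|^2=\frac1{|\mathcal P|}\sum_{a\in\mathcal P}\sum_{r\ne0}|f_r|^2\|\hat g(ra)\|^2 .
\]
Group the terms by $n=ra$. Suppose that $jQ<|n|\le(j+1)Q$ with $j\ge0$. Then $|f_r|\le\min\{1,Q/|n|\}\le2/(j+1)$. The number of primes in $\mathcal P$ that divide $n$ is at most $\ln|n|/\ln a_0\le C\ln(j+2)$.

Over any $Q$ consecutive integers $n$, the sum of $\|\hat g(n)\|^2$ equals $Q\sum_i\|g_i\|^2$. The variance is therefore at most
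\[
\frac{CQ}{|\mathcal P|}\sum_{j\ge0}\frac{\ln(j+2)}{(j+1)^2}\sum_i\|g_i\|^2\le C_1M\ln N\sum_i\|g_i\|^2 .
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}
By monotonicity of $\srv$, we may assume that $|U|\le M$. We use the large sieve inequality \cite{MV}: if the reals $\xi_m$ are $\delta$-separated modulo one, then
\[
\sum_{i=1}^N\Big|\sum_mb_m\mathbf e(i\xi_m)\Big|^2\le(N+\delta^{-1})\sum_m|b_m|^2 .
\]
Taking $\xi_m=x_m/Q$ and $\delta=1/(2Q)$ gives, for every configuration,
\begin{equation}\label{eq:sieve}
\sum_i|\varphi_i(x)|^2\le65N/M .
\end{equation}

Let $s$ be a power of two with $1\le s<2M$. By \eqref{eq:lat}, every participant of a round of duration at most $s$ satisfies
\[
|\varphi_i(x)|\ge s^{-1/2}-1/(4\sqrt M)\ge\tfrac12s^{-1/2}.
\]
We cover the possible sets of participants by Maurey's empirical method, as in \cite{RV}. Up to the factor $\sqrt{M'/M}\le1$, each $\varphi_i(x)$ is a mean of unit phasors over the active PAs. Replace it by the mean over $\lceil Cs\ln N\rceil$ PAs drawn with replacement, using the same draw for all $i$. Then round their positions to multiples of $1/(1000N)$, and call the result $\varphi_i'$. By Hoeffding's inequality and a union bound over $i$, some draw satisfies $\max_i|\varphi'_i-\varphi_i(x)|\le\frac18s^{-1/2}$.

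The participants then lie in the set $E=\{i:|\varphi_i'|\ge\frac38s^{-1/2}\}$. Every member of $E$ has $|\varphi_i(x)|\ge\frac14s^{-1/2}$, so \eqref{eq:sieve} gives $|E|\le1040sN/M$. The set $E$ is determined by $M'$ and the rounded positions. As $x$ varies, at most $\exp(C_2s\ln^2N)$ sets $E$ arise.

For one such set and an integer $v\ge1040e^2s$,
\[
\Pr\{|U\cap E|\ge v\}\le\binom{M}{v}\Big(\frac{|E|}N\Big)^v\le\Big(\frac{1040es}v\Big)^v\le e^{-v}.
\]
Take $v=\lceil C_3s\ln^2N\rceil$ with $C_3$ large. A union bound over $E$ and $s$ shows that, with probability at least $1/2$, all these intersections have size at most $C_3s\ln^2N$.

Every round has duration $t>1/2$. On the event above, a round with $t\le M$ serves at most $2C_3t\ln^2N$ members of $U$. A longer round serves at most $|U|\le M<t$ of them. Hence $\srv(U)\ge|U|/(2C_3\ln^2N)$ with probability at least $1/2$. \hfill$\square$

\end{document}
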